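# On the number of waves in network SIR epidemic models with local feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study SIR epidemics on a strongly connected network whose nodes all have internal contacts. Each node reacts instantaneously to its own infected fraction $y$, scaling its infectivity by $f(y)$ and its susceptibility by $g(y)$. These laws are nonincreasing, may depend on the node, and take values in $[\kappa,1]$, where $\kappa>0$ also bounds the initial susceptible fractions from below. First, for $\mathcal C^1$ laws with $y^2f(y)/g(y)$ nondecreasing, we prove that the infection curves are unimodal up to a total logarithmic variation that depends only on the network, the recovery rate and $\kappa$. The number of waves of a given relative size is therefore bounded, however steep the feedback and however long the epidemic. Then, for $f=g$, we extend the bound to discontinuous laws and prove existence and uniqueness of equivalent-control solutions. Finally, we show that the condition is sharp: every smooth pair that violates it yields, after rescaling, arbitrarily many waves of a fixed size on an undirected three-node network. On suitable directed three-node networks, a threshold rule at a small level $k$ yields at least $c/k$ waves if it restricts only the infected, and at least $c/\sqrt k$ if it restricts only contacts between nodes.

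## I. Introduction

During the COVID-19 pandemic, restrictions were often decided region by region on the basis of local infection levels. It is natural to ask whether such decentralized reactions can themselves generate repeated waves of infection.

In a single population with instantaneous reactions they cannot. The infection curve of the classical SIR model [1] is unimodal, and it remains so when the contact rate depends on the infected fraction [2], [3]. Alutto, Como and Fagnani [3] also showed that a threshold rule can replace the peak by a plateau, along which the solution is a sliding motion. They then proposed two network models in which node $i$ has an activity level $f_i(y_i)$, and contacts between $i$ and $j$ are scaled by the product $f_if_j$:

- *total control*, where all contacts are scaled, including those within a node;
- *internodal control*, where only contacts between different nodes are scaled.

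They simulated both models and left the extension of their theorems to networks as an open problem.

Without feedback, a network reproduction number is known to decrease along solutions [4]. For rank-one contact matrices, each node's curve changes monotonicity at most twice, while simulations show more peaks in higher rank [5]. With feedback, the closest result we know is [6, Theorem 2]. It gives a unimodal aggregate curve for rank-one matrices with entries $g_i(x_i)f_j(y_j)$, when $xg_i(x)$ is increasing and $yf_j(y)$ is increasing and concave. This excludes general networks as well as steep or threshold laws. Repeated waves are known to arise from hysteresis [7], delays [8], or additional adaptive variables [9]. None of these is present in the models considered here.

Our results fall into three parts. Throughout, the network is strongly connected with positive diagonal, and the feedback laws and the initial susceptible fractions are at least $\kappa>0$.

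In Section II, each node scales its infectivity by $f_i(y_i)$ and its susceptibility by $g_i(y_i)$, both nonincreasing and $\mathcal C^1$. We call the feedback *balanced* if every $y^2f_i(y)/g_i(y)$ is nondecreasing. Total control is always balanced. Theorem 1 shows that balanced feedback admits a common turning time $t^*$: on a logarithmic scale, all the decreases before $t^*$ and all the increases after it add up to at most a constant. The constant does not depend on the laws, apart from $\kappa$. This uniformity is the main point, since a feedback that acts at infection level $k$ can prolong the epidemic for a time of order $1/k$.

In Section III, we treat total control with discontinuous laws, where several nodes may slide at once. We prove existence, uniqueness and the same bound. For sufficiently strict lockdowns with a small threshold, we also identify the plateau.

In Section IV, we prove that balance is necessary for a smooth pair $(f,g)$ to satisfy such a bound on all networks and at all scales. We also show that internodal control can produce arbitrarily many waves on a directed network. The two models of [3] thus have different answers.

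## II. A network SIR model with general local feedback

Let $A\in\mathbb R_+^{n\times n}$ be irreducible with $A_{ii}>0$ for all $i$, and let $\gamma>0$ and $0<\kappa<1$. We consider
$$
\dot x_i=-x_i\,g_i(y_i)\sum_jA_{ij}f_j(y_j)y_j,\qquad \dot y_i=-\dot x_i-\gamma y_i,\qquad \dot z_i=\gamma y_i ,\tag{1}
$$
where $x_i$, $y_i$, $z_i$ are the susceptible, infected and recovered fractions at node $i$. They are nonnegative and sum to one. We always assume $x_i(0)\ge\kappa$ and $y_i(0)>0$.

In this section the laws $f_i,g_i:\mathbb R_+\to[\kappa,1]$ are $\mathcal C^1$, nonincreasing and balanced. Balance holds, for example, if $f_i=g_i$ or if $yf_i(y)$ is nondecreasing.

A positive function $v$ *has $N$ waves of size $\delta$* if there are times $t_0<\dots<t_{2N}$ with
$$v(t_{2m-1})\ge e^\delta\max\{v(t_{2m-2}),v(t_{2m})\},\qquad m=1,\dots,N.$$

We write $\|v\|$ for the $\ell^1$ norm of a vector and $\operatorname{sp}(v)=\max_iv_i-\min_iv_i$ for its spread. The oscillation (maximum minus minimum) of a function on an interval $J$ is denoted by $\operatorname{osc}_J$. Unless otherwise stated, the positive constants $c$ and $C$ depend **only on $A$, $\gamma$ and $\kappa$**, and may change from line to line.

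Put $M_{ij}=x_ig_i(y_i)A_{ij}f_j(y_j)$, so that $\dot y=(M-\gamma I)y$, and put $h_i=-\dot x_i/x_i\geq0$. Since $\gamma\int_0^\infty y_j\,dt\le1$, we have
$$\int_0^\infty\|h\|\,dt\le C,\qquad x_i(t)\ge c,\qquad cA\le M(t)\le A .\tag{2}$$
Hence $e^{cA}y(t-1)\le e^\gamma y(t)\le e^{A}y(t-1)$. As $e^{cA}$ has positive entries, there is a constant $H$ such that
$$y_j(t)\le Hy_i(t)\qquad\text{for all } i,j\text{ and }t\ge1 .\tag{3}$$
We normalize Perron vectors to have largest entry $1$. Since $A^n$ is positive, the Perron vectors of all matrices between $cA$ and $A$ have entries at least some constant $c_1>0$.

We shall work with the variables
$$\xi_i=\ln y_i,\qquad s_i=\dot\xi_i,\qquad \phi_i=-\ln f_i(y_i),\qquad \psi_i=-\ln g_i(y_i),$$
$$a_i=\xi_i+\psi_i,\qquad b_i=\xi_i-\phi_i,\qquad \chi_i=a_i-b_i=\phi_i+\psi_i .$$
Here $s_i$ is the growth rate at node $i$, and $\chi_i\in[0,2\ln(1/\kappa)]$ measures the strictness of its restrictions. Both $\phi_i$ and $\psi_i$ are nondecreasing in $y_i$, so their increments are bounded in absolute value by those of $\chi_i$. Balance says that $a_i+b_i$ is nondecreasing in $y_i$ as well. Therefore the increments between any two values of $y_i$ satisfy
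$$|\Delta b_i|\le|\Delta a_i| .\tag{4}$$
In particular, $\chi_i$ is a nondecreasing $2$-Lipschitz function of $a_i$.

With $L_i(b)=\ln\sum_jA_{ij}e^{b_j}$, the equation for $y$ becomes
$$s_i=\gamma(e^{\rho_i}-1),\qquad \rho_i=\ln(x_i/\gamma)+L_i(b)-a_i .\tag{5}$$
The quantities $\rho_i$, $s_i$ and $\dot a_i$ have the same sign. For $f_i=g_i$, passing to $(a_i,b_i)$ is Minty's parametrization of a monotone graph [10]. By (4) and (5), each $a_i$ moves towards the value of a map that is nonexpansive in the maximum norm, as in the fixed point schemes of [11], [12]. Here, however, the map drifts with $x$, it need not have a fixed point, and the speeds have no upper bound uniform over the laws.

The Jacobian $P(b)$ of $L$ is a stochastic matrix. It is Lipschitz in $b$ and is unchanged if a constant is added to all entries of $b$. For $t\ge1$, (2) and (3) bound $\rho$, $s$ and $\operatorname{sp}(b)$ by a constant. Hence $P(b)\ge c_0A$, for some constant $c_0>0$, on the convex hull of $\{b(t):t\ge1\}$. We call a stochastic matrix $P$ *regular* if $P\ge c_0A$.

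We start with two linear facts. The second is the standard consensus estimate (see, e.g., [13]).

**Proposition 1.** *(i) Let $P$ be regular, with invariant distribution $\pi$. If $|\beta_i|\le|\alpha_i|$ and $\sigma_i=\operatorname{sgn}\alpha_i$ for all $i$, then*
$$\sum_i\pi_i\sigma_i(P\beta-\alpha)_i\le-c\|\alpha-\beta\| .$$
*(ii) If $\dot v_i=\sum_jK_{ij}(t)(v_j-v_i)+d_i(t)$ with $cA\le K(t)\le CA$, then*
$$\operatorname{sp}(v(t))\le Ce^{-c(t-t_0)}\operatorname{sp}(v(t_0))+C\int_{t_0}^te^{-c(t-r)}\operatorname{sp}(d(r))\,dr .$$

*Proof.* (i) We have $\sigma_i\beta_j\le|\alpha_j|$ and $\sigma_i\beta_i=|\alpha_i|-|\alpha_i-\beta_i|$. Since $\pi'P=\pi'$, the sum is at most $-\sum_i\pi_iP_{ii}|\alpha_i-\beta_i|$. Moreover $\pi_iP_{ii}\ge c$, because $P^n\ge c_0^nA^n$ and $A_{ii}>0$.

(ii) The transition matrices of the homogeneous equation are stochastic. Over a unit of time they are at least $e^{-C}e^{cA}$, so they contract the spread by a fixed factor. Variation of constants gives the claim. ∎

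The next result excludes deep troughs of $Y=\sum_iy_i$.

**Proposition 2.** *If $1\le t_0\le t_1\le t_2$, then $\min\{Y(t_0),Y(t_2)\}\le CY(t_1)$.*

*Proof.* Let $\ell=2Y(t_1)/c_1$ and $\bar M_{ij}=x_i(t_1)g_i(\ell)A_{ij}f_j(\ell)$. Let $\lambda$ and $q$ be the Perron eigenvalue and left Perron vector of $\bar M$. Then $Q=q'y$ satisfies $c_1Y\le Q\le Y$.

Suppose $\lambda\ge\gamma$. If $t\le t_1$ and $Q(t)\le2Y(t_1)$, then all $y_i(t)\le\ell$, so $M(t)\ge\bar M$ and $\dot Q(t)\ge0$. Thus $Q$ cannot descend from $2Y(t_1)$ to $Q(t_1)\le Y(t_1)$, and we get $Y(t_0)\le\ell$.

Suppose $\lambda<\gamma$. If $t\ge t_1$ and $Q(t)\ge nH\ell$, then all $y_i(t)\ge\ell$ by (3), so $M(t)\le\bar M$ and $\dot Q(t)\le0$. Thus $Q(t_2)\le nH\ell$. ∎

The key step says that the trajectory cannot sweep the same range twice unless the restrictions are almost constant or susceptibles are being consumed. Put $W(J)=\sum_i\operatorname{osc}_Ja_i$.

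**Proposition 3.** *There is a constant $C_1$ such that, whenever a compact interval $J\subset[1,\infty)$ is split into consecutive closed intervals $J_1$ and $J_2$,*
$$\max_i\operatorname{osc}_J\chi_i\le C_1\Big(W(J)-\min\{W(J_1),W(J_2)\}+\max_i\operatorname{osc}_J\ln x_i\Big).$$

*Proof.* Set
$$\eta=W(J)-\min\{W(J_1),W(J_2)\},\qquad \theta=\max_i\operatorname{osc}_J\ln x_i,\qquad \omega_i=\operatorname{osc}_Ja_i.$$
On both $J_1$ and $J_2$, each $a_i$ comes within $\eta$ of its maximum and of its minimum over $J$. We construct, row by row, a regular matrix $\bar P$ such that
$$\omega_i+\bar P_{ii}\operatorname{osc}_J\chi_i\le\sum_j\bar P_{ij}\omega_j+6\eta+\theta .\tag{6}$$
If $\omega_i\le2\eta$, then $\operatorname{osc}_J\chi_i\le4\eta$, and row $i$ of any regular matrix will do.

Let $\omega_i>2\eta$. Choose $t'\in J_1$ at which $a_i$ is within $\eta$ of its minimum, and let $t^+$ maximize $a_i$ on $J\cap[t',\infty)$. This set contains $J_2$, so $a_i(t^+)$ is within $\eta$ of the maximum over $J$. Hence $t^+>t'$, which gives $\dot a_i(t^+)\ge0$ and $\rho_i(t^+)\ge0$. Symmetrically, there is a time $t^-$ with $\rho_i(t^-)\le0$ at which $a_i$ is within $\eta$ of its minimum.

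Let $\Delta$ denote the value at $t^+$ minus the value at $t^-$. Take as row $i$ of $\bar P$ the average of row $i$ of $P$ over the segment from $b(t^-)$ to $b(t^+)$. By (5),
$$0\le\Delta\rho_i\le\theta-\Delta a_i+\sum_j\bar P_{ij}\Delta b_j .$$
Here $\Delta a_i\ge\omega_i-2\eta$, and $\Delta b_j\le\omega_j$ by (4). Since $\chi_i$ is nondecreasing and $2$-Lipschitz in $a_i$, we also have
$$\Delta b_i=\Delta a_i-\Delta\chi_i\le\omega_i-\operatorname{osc}_J\chi_i+4\eta .$$
This proves (6).

Now average (6) with the invariant distribution $\pi$ of $\bar P$. The $\omega$'s cancel, leaving $\sum_i\pi_i\bar P_{ii}\operatorname{osc}_J\chi_i\le6\eta+\theta$. Since $\pi_i\bar P_{ii}\ge c$, the claim follows. ∎

We next pass from small oscillation to bounded variation. Put
$$\mathcal I(J)=\int_J\big(\operatorname{sp}(s)+\|\dot\chi\|\big)\,dt .$$

**Proposition 4.** *There is a constant $\epsilon>0$ such that $\mathcal I(J)\le C$ for every compact interval $J\subset[1,\infty)$ on which all $\chi_i$ and $\ln x_i$ oscillate by at most $\epsilon$.*

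*Proof.* Differentiating (5) gives
$$\dot\rho=P(b)\dot b-\dot a-h=(P(b)-I)s-P(b)\dot\phi-\dot\psi-h .\tag{7}$$
Since $\dot s_i=\gamma e^{\rho_i}\dot\rho_i$, Proposition 1(ii) applies to $s$, with $\operatorname{sp}(d)\le C(\|\dot\chi\|+\|h\|)$. Integrating and using (2), we obtain on any compact $J\subset[1,\infty)$
$$\int_J\operatorname{sp}(s)\,dt\le C+C\int_J\|\dot\chi\|\,dt .\tag{8}$$

Suppose first that $J=[t_0,t_1]$ satisfies, for some $\epsilon_0>0$,
$$\operatorname{sp}(b(t)-b(t'))\le\epsilon_0\qquad\text{for all } t,t'\in J.\tag{9}$$
Let $P^0=P(b(t_0))$, with invariant distribution $\pi$. The rows of $P(b)-P^0$ sum to zero, so $\|(P(b)-P^0)\dot b\|\le C\epsilon_0\operatorname{sp}(\dot b)$. Recall that $\operatorname{sgn}\rho_i=\operatorname{sgn}\dot a_i$. Then (4), (7) and Proposition 1(i) give, almost everywhere,
$$\frac{d}{dt}\sum_i\pi_i|\rho_i|\le-c\|\dot\chi\|+C\epsilon_0\big(\operatorname{sp}(s)+\|\dot\chi\|\big)+\|h\| .$$
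As $\rho$ is bounded, integration and (8) yield $\mathcal I(J)\le C+C\epsilon_0\mathcal I(J)$, with $C$ independent of $\epsilon_0$. We fix $\epsilon_0=1/(2C)$. Then (9) implies $\mathcal I(J)\le C$.

Now let $J=[t_0,t_1]$ be as in the statement, with $\epsilon\le1$. It suffices to split $J$ into a bounded number of intervals satisfying (9). Let $\lambda$ and $q$ be the Perron eigenvalue and right Perron vector of $M(t_0)$, and put $v_i=\ln(y_i/q_i)$. Then
$$\dot v_i=\sum_jM_{ij}\frac{q_j}{q_i}\big(e^{v_j-v_i}-1\big)+\frac{(Mq)_i}{q_i}-\gamma .$$
On $J$ we have $\operatorname{sp}(v)\le C$ and $|(Mq)_i/q_i-\lambda|\le C\epsilon$. So Proposition 1(ii) gives $\operatorname{sp}(v(t))\le Ce^{-c(t-t_0)}+C\epsilon$. Since $s$ is bounded, it follows that for $t\le t'$ in $J$
$$\operatorname{sp}(b(t)-b(t'))\le C\min\{e^{-c(t-t_0)},\,t'-t\}+C\epsilon .$$
Choose $\epsilon$ so that the last term is at most $\epsilon_0/2$. Then (9) holds on $J\cap[t_0+T_0,\infty)$ for some constant $T_0$, and on every subinterval of $J$ shorter than some constant. This gives the required splitting. ∎

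We can now prove the main result. We write $r^+$ and $r^-$ for the positive and negative parts of $r$.

**Theorem 1.** *There is $C=C(A,\gamma,\kappa)$ such that the following holds for all balanced nonincreasing $\mathcal C^1$ laws with values in $[\kappa,1]$, and all solutions of (1) with $x_i(0)\ge\kappa$ and $y_i(0)>0$.*

*(i) The functions $f_i(y_i(t))$, $g_i(y_i(t))$ and $\ln(y_i(t)/y_j(t))$ have total variation at most $C$ on $[1,\infty)$.*

*(ii) There is a finite time $t^*$ such that*
$$\int_0^{t^*}\max_i\Big(\frac{\dot y_i}{y_i}\Big)^-dt+\int_{t^*}^\infty\max_i\Big(\frac{\dot y_i}{y_i}\Big)^+dt\le C .\tag{10}$$

*(iii) For every $\delta>0$, each $y_i$, and each weighted average of the $y_i$, has at most $1+C/\delta$ waves of size $\delta$.*

*Proof.* (i) It suffices to show that $\mathcal I([1,T])\le C$ for all $T$. Let $\hat t$ maximize $Y$ on $[1,T]$, and put $\theta=\epsilon/(2C_1)$. By (2), we can split $[1,T]$ into at most $C$ intervals, each lying on one side of $\hat t$, on which all $\ln x_i$ oscillate by at most $\theta$. Fix one of them.

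Cut it from left to right into *blocks* on which $\max_i\operatorname{osc}\chi_i=\epsilon$, and a remainder on which this maximum is smaller. By Proposition 4, we only need to bound the number of blocks. We use two facts about subintervals $J$ of the fixed interval.

First, if $J$ contains at least $2^m$ blocks, then $W(J)\ge m\theta$. For $m\geq1$, split $J$ into two parts, each containing at least $2^{m-1}$ blocks. Proposition 3 gives $W(J)\ge\min\{W(J_1),W(J_2)\}+\theta$, and the claim follows by induction.

Second, if $J=[t,t']$ and $y_i(t)=y_i(t')$ for some $i$, then $W(J)\le C$. Suppose $t'\le\hat t$, the other case being symmetric, and let $r\in J$. Proposition 2, applied to $(t,r,\hat t)$ and to $(r,t',\hat t)$, gives $Y(t)\le CY(r)$ and $Y(r)\le CY(t')$. Also $Y(t')\le CY(t)$ by (3). So $\ln Y$ oscillates by at most $C$ on $J$, and hence so does every $a_j$.

Now label each block with a pair $(i,p)$, where $p$ is a multiple of $\epsilon/2$ in the interior of the range of $\chi_i$ on that block. There are at most $C$ labels. For each label, fix a number $\bar y$ with $-\ln(f_i(\bar y)g_i(\bar y))=p$. By monotonicity and continuity, $y_i$ takes the value $\bar y$ in every block with that label. If a label occurs $2^m+2$ times, the two facts give $m\theta\le C$. The number of blocks is thus bounded.

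(ii) Let $t^*=\inf\{t\ge1:\max_is_i(t)\le0\}$. On $[0,1]$ we have $s_i\ge-\gamma$, and on $[1,t^*)$ we have $s_i^-\le\operatorname{sp}(s)$. This bounds the first integral in (10). It also shows that $t^*$ is finite, since otherwise $y_i$ would be bounded below, whereas it is integrable.

Let $(t_0,t_1)$ be a component of the open set $\{t>t^*:\max_is_i(t)>0\}$. Then $M(t_0)y(t_0)\le\gamma y(t_0)$, so $\lambda_{\max}(M(t_0))\le\gamma$. Put $G(t)=\int_{t_0}^t\min_is_i\,dr$. If $G(t)\ge0$, then $y(t)\ge y(t_0)$, and hence $M(t)\le M(t_0)$. The Collatz–Wielandt inequality then gives
$$\dot G(t)=\min_i\frac{(My)_i}{y_i}-\gamma\le\lambda_{\max}(M(t))-\gamma\le0 .$$
Therefore $G\le0$ throughout, and $\int_{t_0}^{t_1}\max_is_i\,dt\le\int_{t_0}^{t_1}\operatorname{sp}(s)\,dt$. Summing over the components bounds the second integral.

(iii) The logarithmic derivative of a weighted average lies between $\min_is_i$ and $\max_is_i$. All waves but one lie entirely before or entirely after $t^*$, and each of these contributes at least $\delta$ to (10). ∎

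**Remark 1.** Time $1$ enters only through (3). It can be replaced by time $0$ if $C$ may also depend on the ratios $y_i(0)/y_j(0)$. For $n=1$ we have $\operatorname{sp}(s)=0$, and the proof of (ii) then gives exact unimodality, as in [2], [3].

**Remark 2.** One cannot bound the number of all local maxima, even without feedback. Let $S$ be the cyclic shift on three nodes, $(Sy)_i=y_{i-1}$. Take $A=I+S$, $\gamma=1$, $x_i(0)=1/2$, and $y(0)=kw^0$ with $w^0$ positive and not constant. As $k\to0$, $y/k$ converges on bounded intervals to a solution of $\dot w=(S-I)w/2$. This is a constant plus a damped sinusoid, so the number of local maxima of $y_i$ tends to infinity.

**Remark 3.** The lower bound on the laws is often automatic. Suppose that all nodes use the same nonincreasing $\mathcal C^1$ law $f=g$, with values in $[0,1]$. Suppose also that $\kappa\le f(y_i(0))$ and $\kappa\sum_jA_{ij}<\gamma$ for all $i$. The largest $y_i$ decreases whenever $f(y_i)\le\kappa$, so values of $f$ below $\kappa$ are never used. Theorem 1 thus covers the law $1-y$ of [3]. It also covers $1/(1+y/k)$ and $e^{-y/k}$, uniformly in $k$ when $y(0)=O(k)$.

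## III. Network SIR model with threshold terms

We now consider total control with arbitrary nonincreasing laws $f_i=g_i:\mathbb R_+\to[\kappa,1]$. The main example is the threshold law
$$f(y)=1\ \text{ if }y<k,\qquad f(y)=\bar u\ \text{ if }y\ge k,\qquad 0<\bar u<1.\tag{11}$$
A *solution* is an absolutely continuous pair $(x,y)$ which, for some measurable activity levels $u_i(t)$, satisfies almost everywhere
$$\dot x_i=-x_iu_i\sum_jA_{ij}u_jy_j,\qquad\dot y_i=-\dot x_i-\gamma y_i,\qquad f_i(y_i+)\le u_i\le f_i(y_i-).\tag{12}$$
This is Utkin's equivalent-control notion [14]. For $n=1$ it agrees with the Filippov notion used in [3]. For $n>1$ the two may differ, and the set of admissible velocities in (12) need not be convex, so even existence requires a proof.

Existence will follow from Theorem 1(i). Uniqueness rests on diagonal dominance, much as it does for reflected processes in an orthant [15].

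**Theorem 2.** *For all nonincreasing laws $f_i=g_i$ with values in $[\kappa,1]$, and every initial condition with $x_i(0)\ge\kappa$ and $y_i(0)>0$, system (12) has exactly one solution on $[0,\infty)$. Moreover:*

*(i) if nonincreasing $\mathcal C^1$ laws $f_i^m=g_i^m$ with values in $[\kappa,1]$ converge to $f_i$ at its continuity points, then the corresponding solutions converge to this one locally uniformly;*

*(ii) the conclusions of Theorem 1 hold, with a suitable version of $u_i(t)$ in place of $f_i(y_i(t))$ and $g_i(y_i(t))$.*

*Proof.* *Existence.* Take approximating laws as in (i), for instance by mollification. Their solutions are uniformly Lipschitz. By Theorem 1(i) and Remark 1, the functions $f_i^m(y_i^m(t))$ have uniformly bounded variation on $[0,\infty)$. By the Arzelà–Ascoli and Helly theorems, along a subsequence the solutions converge locally uniformly and these functions converge pointwise.

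The limit satisfies the differential equations in (12) by dominated convergence, and the constraint on $u_i$ by monotonicity of the laws. We may assume that the turning times converge in $[1,\infty]$. The bounds then pass to the limit by Fatou's lemma and lower semicontinuity of the variation, and $t^*<\infty$ follows as before. Once uniqueness is proved, the whole sequence converges.

*Right limits.* For any solution, put $\phi_i=\psi_i=-\ln u_i$. Relations (2)–(5) still hold. In the rest of the proof, constants may depend on $y(0)$, so that (3) holds for all $t\ge0$. We claim that $\phi$ has an essential right limit at every time $t_0$.

Let $\overline\phi_j$ and $\underline\phi_j$ be the essential upper and lower limits of $\phi_j$ as $t\downarrow t_0$. Discard a null set of times so that these are ordinary upper and lower limits, (12) holds, and $\dot y_j=0$ wherever $y_j=y_j(t_0)$. Let $i$ maximize $\overline\phi_i-\underline\phi_i$, and suppose that the maximum $\omega$ is positive.

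There are times $t_m^+\downarrow t_0$ with $\phi_i(t_m^+)\to\overline\phi_i$ and $\rho_i(t_m^+)\ge0$. To see this, we distinguish two cases.

- Suppose that $y_i$ exceeds $y_i(t_0)$ arbitrarily soon after $t_0$. Then it does so at times where $\dot y_i>0$. Along these times $\phi_i$ tends to $-\ln f_i(y_i(t_0)+)$, which is its largest possible limit.
- Otherwise, take any sequence along which $\phi_i\to\overline\phi_i$. Since $\overline\phi_i>\underline\phi_i\ge-\ln f_i(y_i(t_0)-)$, eventually $y_i=y_i(t_0)$ along it, and so $\dot y_i=0$.

Symmetrically, there are times $t_m^-\downarrow t_0$ with $\phi_i(t_m^-)\to\underline\phi_i$ and $\rho_i(t_m^-)\le0$. Subtract (5) at these two times, and let $\bar P$ be the average of $P$ over the corresponding segment. Since $x$ and $\xi$ are continuous,
$$0\le-\omega-\bar P_{ii}\,\omega+(1-\bar P_{ii})\,\omega+o(1)\le-2c_0A_{ii}\,\omega+o(1).$$
This contradiction proves the claim.

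*Uniqueness.* Suppose that two solutions agree up to $t_0$, and let $\Delta$ denote their difference at time $t$. By (5),
$$\Delta s_i=r_i(t)\big(\Delta\ln x+\bar P(t)\Delta b-\Delta a\big)_i ,$$
where $r_i(t)$ and $\bar P(t)$ are the averages of $\gamma e^{\rho_i}$ and $P(b)$ over the segments joining the two values of $\rho_i$ and of $b$. By the claim, they have essential limits as $t\downarrow t_0$, namely numbers $r_i^0>0$ and a regular matrix $P^0$.

Let $\pi$ be the invariant distribution of $P^0$, and put $V=\sum_i\pi_i|\Delta\xi_i|/r_i^0$. We have $\frac d{dt}|\Delta\xi_i|=\operatorname{sgn}(\Delta a_i)\Delta s_i$ almost everywhere. Indeed, $\Delta a_i$ has the sign of $\Delta\xi_i$ where the latter is nonzero, and $\Delta s_i=0$ at almost all other times. Proposition 1(i) now gives
$$\dot V\le-c\|\Delta\phi\|+o(1)\|\Delta a\|+C\|\Delta\ln x\|\qquad\text{as }t\downarrow t_0 .$$
Also $\|\Delta a\|=\|\Delta\xi\|+\|\Delta\phi\|$ and $\frac d{dt}\|\Delta\ln x\|\le C\|\Delta a\|$. For small $\eta>0$, the function $U=V+\eta\|\Delta\ln x\|$ therefore satisfies $\dot U\le CU/\eta$ on a right neighborhood of $t_0$. Since $U(t_0)=0$, the solutions agree there, and hence at all times. ∎

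For the law (11), Theorem 2 shows that after time $1$ each node passes between $\{y_i<k\}$ and $\{y_i>k\}$ a number of times that is bounded independently of $k$.

We now describe the sliding regime for small $k$, which gives a network counterpart of [3, Theorem 2(b)]. Put $R(x)=\lambda_{\max}(\operatorname{diag}(x)A)/\gamma$, and consider the equations
$$x_iu_i\sum_jA_{ij}u_jw_j=\gamma w_i,\qquad\max\{u_i,w_i\}=1,\qquad u\in[\bar u,1]^n,\quad w\in(0,1]^n.\tag{13}$$
They describe a plateau $y=kw$ on which every node is unrestricted or at its threshold.

**Theorem 3.** *Let all nodes use (11), with $\bar u\sum_jA_{ij}<\gamma$ for all $i$. Let $x(0)=x^0\in(0,1)^n$ with $R(x^0)>1$, and let $y(0)=kw^0$ with $w^0\in(0,1]^n$.*

*(i) For $x\in(0,1]^n$ with $R(x)>1$, system (13) has at most one solution $(u(x),w(x))$.*

*(ii) The equation $d\bar x/d\tau=-\gamma w(\bar x)$, $\bar x(0)=x^0$, has a unique absolutely continuous solution up to a finite time $\tau^*$ at which $R(\bar x(\tau^*))=1$.*

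*(iii) As $k\to0$, the function $y(\tau/k)/k$ converges in $L^1_{\rm loc}$ to $w(\bar x(\tau))$ for $\tau<\tau^*$ and to $0$ afterwards. Moreover, $x(\infty)\to\bar x(\tau^*)$.*

*Proof.* If $R(x)>1$, a solution of (13) has some $u_i<1$, and hence $\max_iw_i=1$. So $w$ is the normalized Perron vector of the matrix $(x_iu_iA_{ij}u_j)$.

Take solutions at two such points $x$, with entries bounded below by a fixed positive number. By (5), $\bar P\Delta b-\Delta a=-\Delta\ln x$, where $\bar P$ is regular for a suitable $c_0$. Proposition 1(i) gives $\|\Delta\ln u\|\le C\|\Delta\ln x\|$. As the Perron vector is locally Lipschitz in an irreducible matrix, $\|\Delta w\|\le C\|\Delta\ln x\|$. This proves (i) and the uniqueness in (ii).

Along (12), the largest $y_i$ decreases whenever it exceeds $k$, so $y_i\le k$ at all times. If $R(x(t))\ge1$ and $\ell=2Y(t)/c_1<k$, the first case in the proof of Proposition 2 gives $Y(0)\le\ell$. Thus $Y/k$ is bounded below, uniformly in $k$, as long as $R(x)\ge1$.

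By Theorem 2 and Remark 1, $u$ and $w=y/k$ have uniformly bounded variation. In the time $\tau=kt$ we have
$$k\,\frac{dw}{d\tau}=(M-\gamma I)w,\qquad \frac{d}{d\tau}(x+kw)=-\gamma w.$$
Along a subsequence, $(x,u,w)$ converges pointwise in $\tau$. Let $\bar x$ be the limit of $x$, and let $\tau^*$ be the first time at which $R(\bar x)=1$. Integrating the two equations and passing to the limit, we find that (13) and $d\bar x/d\tau=-\gamma w(\bar x)$ hold for almost all $\tau<\tau^*$. Since $\max_iw_i=1$, we have $\tau^*\le n/\gamma$.

Finally, suppose that $R(x(t_1))=1-\sqrt k$ at some time $t_1$, and let $q$ be the left Perron vector of $\operatorname{diag}(x(t_1))A$. From then on $q'y$ decays at rate at least $\gamma\sqrt k$, so $x$ changes by only $O(\sqrt k)$. Hence every limit point of $x(\infty)$ has $R\ge1$ and is at most $\bar x(\tau^*)$. Since $R$ is strictly increasing in each coordinate, it equals $\bar x(\tau^*)$. The limit of $w$ therefore vanishes almost everywhere after $\tau^*$. By uniqueness, the limits do not depend on the subsequence. ∎

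## IV. Waves induced by feedback

We first show that the balance condition cannot be weakened. It is invariant under the rescaling $y\mapsto y/k$. So for a balanced pair, Theorem 1 bounds the number of waves uniformly in $k$ on every network that satisfies our standing assumptions.

We use Hopf's theorem in the following form [16]. Consider a smooth one-parameter family of vector fields with a common equilibrium. Suppose that at $\mu_*$ a simple pair of nonzero eigenvalues crosses the imaginary axis with nonzero speed, and that no other eigenvalue lies on that axis. Then every neighborhood of $\mu_*$ contains a parameter with a nonconstant periodic orbit, which can be taken arbitrarily close to the equilibrium.

**Theorem 4.** *Let $\gamma>0$, and let $f,g:\mathbb R_+\to[\kappa,1]$ be $\mathcal C^\infty$, nonincreasing and not balanced. Then there are a symmetric matrix $A$ with positive diagonal, whose graph is a three-node path, positive vectors $x^0$ and $w^0$, and $\delta>0$ with the following property. If all nodes use the laws $f(y/k)$ and $g(y/k)$, and $(x(0),y(0))=(x^0,kw^0)$, then the number of waves of size $\delta$ at one of the nodes tends to infinity as $k\to0$.*

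*Proof.* Let $e_f(w)=-wf'(w)/f(w)$, and define $e_g$ likewise. Since balance fails, there is $w_*>0$ with
$$m:=\frac{e_f(w_*)-1}{d}>1,\qquad d:=1+e_g(w_*).$$
For small $p,\nu,\omega>0$ and for $0<\mu<1$, put $\bar w=(w_*,w_*,\omega)$ and
$$P=\begin{pmatrix}p&1-2p&p\\ \mu&1-\mu&0\\ d\nu&0&1-d\nu\end{pmatrix},\qquad B_{ij}=\frac{\gamma P_{ij}\bar w_i}{g(\bar w_i)f(\bar w_j)\bar w_j}.$$
Then $\bar w$ is an equilibrium of
$$\dot w_i=g(w_i)\sum_jB_{ij}f(w_j)w_j-\gamma w_i .\tag{14}$$
In the coordinates $a_i=\ln(w_i/g(w_i))$, the Jacobian at $\bar w$ has entries
$$\gamma\big(1+e_g(\bar w_i)\big)\Big(P_{ij}\frac{1-e_f(\bar w_j)}{1+e_g(\bar w_j)}-I_{ij}\Big).$$
As $\omega\to0$, both $e_f(\omega)$ and $e_g(\omega)$ tend to zero. The Jacobian divided by $\gamma d$ then converges, together with its $\mu$-derivative, to
$$\begin{pmatrix}-1-mp&-m(1-2p)&p\\-m\mu&-F&0\\-m\nu&0&-\nu\end{pmatrix},\qquad F=1+m(1-\mu).$$
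The characteristic polynomial of this matrix is
$$\lambda^3+\alpha_2\lambda^2+\alpha_1\lambda+\alpha_0=(\lambda+\nu)(\lambda^2+T\lambda+D)+mp\nu(\lambda+F),$$
where $T=1+mp+F$ and $D=(1+mp)F-m^2\mu(1-2p)$.

The function $D$ is affine in $\mu$ and positive at $\mu=0$. Since $m>1$, we can fix $p$ so small that $D<0$ at $\mu=1$. Thus $D$ has a simple zero in $(0,1)$. Now
$$\alpha_1\alpha_2-\alpha_0=TD+O(\nu),\qquad \alpha_0=\nu(D+mpF),$$
where the error is small in $\mathcal C^1$ as a function of $\mu$. For a small fixed $\nu$, the function $\alpha_1\alpha_2-\alpha_0$ therefore has a simple zero $\mu_*\in(0,1)$, at which $\alpha_0>0$ and $\alpha_2>0$. These properties persist for the true Jacobian when $\omega>0$ is small.

At $\mu_*$ the roots are $\lambda_{1,2}=\pm \mathrm i\sqrt{\alpha_1}$ and $\lambda_3=-\alpha_2$. Near $\mu_*$ we have
$$\alpha_1\alpha_2-\alpha_0=-2\operatorname{Re}\lambda_1\,|\lambda_1+\lambda_3|^2,$$
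so the crossing has nonzero speed. By Hopf's theorem, (14) has a positive nonconstant periodic orbit for some $\mu\in(0,1)$. Let $w^0$ be a point on it.

Choose $x^0\in(0,1/2]^3$ with $B_{1j}/x^0_1=B_{j1}/x_j^0$ for $j=2,3$. Then $A=\operatorname{diag}(x^0)^{-1}B$ is symmetric. In the variables $(x,y/k)$, system (1) depends smoothly on $k$, and at $k=0$ it reduces to $\dot x=0$ and (14). So $y/k$ converges to the periodic solution uniformly on bounded intervals. Any $\delta$ smaller than the largest oscillation of a coordinate $\ln w_i$ along the orbit has the required property. ∎

We finally return to the threshold law (11) and apply it to only part of the contacts. We keep $\dot y_i=-\dot x_i-\gamma y_i$ and the constraint on $u_i$ in (12), and consider
$$\dot x_i=-x_i\sum_jA_{ij}u_jy_j\qquad\text{(only the infected are restricted)},\tag{15}$$
$$\dot x_i=-x_i\Big(A_{ii}y_i+u_i\sum_{j\ne i}A_{ij}u_jy_j\Big)\qquad\text{(internodal control)}.\tag{16}$$

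**Theorem 5.** *Let $\gamma=1$. For each of (15) and (16), there are a directed three-node cycle with positive diagonal, a level $\bar u$, positive vectors $x^0$ and $w^0$, and constants $c,\delta,\tau_0>0$ with the following property. For all small $k$, the solution from $(x^0,kw^0)$ exists and is unique on $[0,\tau_0/k]$, and on this interval some $y_i$ has*

*(a) at least $c/k$ waves of size $\delta$, in the case of (15);*

*(b) at least $c/\sqrt k$ waves of size $\delta$, in the case of (16).*

On the same networks and with the same law, total control gives a number of waves of size $\delta$ that is bounded independently of $k$, by Theorem 2.

*Proof of (a).* The mechanism is that of a cyclic relay network [17]. Take $A=\alpha I+3S$, with $S$ as in Remark 2. Let $\bar u=4/9$, $x_i^0=1/2$ and $w^0=(1,5/4,5/6)$. As long as $w=y/k$ lies in $[2/3,3/2]^3$,
$$\dot w_i=\tfrac32u_{i-1}w_{i-1}-w_i+O(\alpha+kt).$$
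Measure the distance from the threshold by $d_i=2(w_i-1)$ if $w_i\ge1$, and by $d_i=3(1-w_i)$ if $w_i\le1$. Direct substitution gives
$$\dot d_i=\begin{cases}1-d_{i-1}-d_i+e_i&\text{if nodes $i-1$ and $i$ are on opposite sides of the threshold,}\\-\beta(1-d_{i-1})-d_i+e_i&\text{if they are on the same side,}\end{cases}$$
where $\beta\in\{2/3,3/2\}$. Choose $\alpha$ and $\tau_0$ so small that $|e_i|\le\eta:=10^{-3}$ for $t\le\tau_0/k$, as long as all $d_i\le1$.

Say that a *phase* starts when, after a cyclic relabeling, nodes $2$ and $3$ are on opposite sides and
$$d_1=0,\qquad 0<d_2\le63/64,\qquad0<d_3\le7/8 .$$
This holds at time $0$. Whatever the value of $u_1$, node $1$ then moves transversally to the side opposite to node $3$, which is the side of node $2$. Count time from the start of the phase. Until some $d_i$ next vanishes, we have
$$1-d_1\ge e^{-t}-\eta,\qquad1-d_3\ge e^{-t}/8-\eta,\qquad d_2\le e^{-t}(1-2t/3)+2\eta .$$
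For $t\le2$ this gives $d_1\le7/8$ and $d_3\le63/64$, and $d_2$ decreases. Then $\dot d_i\ge1/64-\eta-d_i$ for $i=1,3$, so $d_1$ and $d_3$ remain positive. Hence $d_2$ vanishes before time $2$, and a new phase starts with nodes $(2,3,1)$ in the roles of $(1,2,3)$.

The sum $\Sigma=d_1+d_2+d_3$ satisfies $\dot\Sigma\ge1/2-3\eta-2\Sigma$, so $\Sigma\ge1/5$ at all times. The $d_i$ are Lipschitz, and each of them vanishes within any three consecutive phases. So phases cannot accumulate, and the solution exists and is unique up to time $\tau_0/k$.

In every time window of length $6$, each $w_i$ takes the value $1$, and some $w_i$ takes a value with $|w_i-1|\ge1/45$. Among $\lfloor\tau_0/(6k)\rfloor$ consecutive windows, at least one sixth share the same node and the same side. Using these windows alternately for the low and the high value, we obtain at least $c/k$ waves of size $1/50$.

*Proof of (b).* Take
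$$A=\begin{pmatrix}1&0&8\\12&1&0\\0&3/2&1\end{pmatrix},\qquad\bar u=\tfrac14,\qquad x^0=\big(\tfrac12,\tfrac14,\tfrac14\big),\qquad w^0=\big(1,1,\tfrac14e^{1/10}\big).$$
We look for a solution with $y_1=y_2=k$ and $y_3=kw<k$, so that $u_3=1$. With $\tau=kt$, this requires $x_1=1/2-\tau$, $x_2=1/4-\tau$, and
$$u_1=\frac1{R_1w},\qquad u_2=\frac{R_1w}{R_2},\qquad\text{where}\quad R_1=\frac{8x_1}{1-x_1},\quad R_2=\frac{12x_2}{1-x_2}.$$
At $\tau=0$ and $w=1/4$, both activity levels equal $1/2$.

As long as $w<1$ and these values lie in $(1/4,1)$, this motion is a solution, and it is the only one. Indeed, near it $\dot y_1$ has the sign opposite to $y_1-k$, which forces $y_1=k$ and determines $u_1$. The same argument then applies to $y_2$ and $u_2$.

The third node obeys
$$\dot x_3=-B(\tau)x_3y_3,\qquad\dot y_3=(B(\tau)x_3-1)y_3,\qquad B=1+\frac{3R_1}{2R_2},$$
and one computes $B(0)=B'(0)=4$. It thus behaves as a scalar SIR model with a slowly increasing contact rate. Put
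$$\nu=\frac{B'}{B},\qquad\bar w=\frac{B'}{B^2},\qquad\zeta=\ln\frac w{\bar w},\qquad v=\frac{\ln(Bx_3)}{\sqrt k},\qquad\theta=\sqrt k\,t .$$
Initially $\nu=1$, $\bar w=1/4$, $\zeta=1/10$ and $v=0$. For small $\tau$ and bounded $(v,\zeta)$,
$$\frac{dv}{d\theta}=\nu(1-e^\zeta),\qquad\frac{d\zeta}{d\theta}=v+O(\sqrt k),\qquad\frac{d\nu}{d\theta}=O(\sqrt k).$$
The energy $E=v^2/2+\nu(e^\zeta-1-\zeta)$ satisfies $dE/d\theta=O(\sqrt k)$, so $|E-E(0)|\le C\tau$. Hence, for a small $\tau_0$ independent of $k$, we have $E(0)/2\le E\le2E(0)$ for all $\tau\le\tau_0$. This keeps $|\zeta|\le1/5$, so the constraints on $w$, $u_1$ and $u_2$ remain satisfied.

On this energy range, for small $k$,
$$v\frac{d\zeta}{d\theta}-\zeta\frac{dv}{d\theta}=v^2+\nu\zeta(e^\zeta-1)+O(\sqrt k)\ge c .$$
So $(v,\zeta)$ makes at least $c/\sqrt k$ turns around the origin while $\theta\le\tau_0/\sqrt k$. In each turn $\zeta$ takes a value above $1/20$ and a value below $-1/20$, as one sees at $v=0$. If $\tau_0$ is so small that $\ln\bar w$ varies by less than $1/20$, these turns give at least $c/\sqrt k$ waves of $y_3$ of size $1/20$. ∎

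## V. Conclusion

On strongly connected networks with internal contacts, and for smooth nonincreasing laws bounded away from zero, we have characterized the instantaneous local reactions that cannot generate arbitrarily many waves of a fixed size under rescaling. They are exactly those for which $y^2f(y)/g(y)$ is nondecreasing. Total control always has this property, and its threshold version is well posed. The same threshold rule, applied only to the infected or only to contacts between nodes, can produce a number of waves that diverges as the threshold is lowered.

The constant in Theorem 1 comes from a pigeonhole argument and has not been optimized, and its true dependence on the network is open. Our example for internodal control is directed, and we do not know whether that model has a bounded number of waves on undirected networks.
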